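# LOCAL R-QUADRATIC CONVERGENCE OF A CONJUGATE GRADIENT METHOD IN ⌊n/2⌋ STEPS FOR GENERIC PROBLEMS, WITH LIMITS ON THE ATTAINABLE ORDER

Claude

*Autonomous unpublished manuscript*

Hybrid conjugate gradient methods often select $\beta_k$ to imitate the Newton direction. We study how much of Newton's local speed the two-term recurrence can deliver. The classical guarantee is quadratic convergence every $n$ steps. We construct a method with positive $\beta_k$ and strong Wolfe steps which converges Q-superlinearly, and R-quadratically every $\lfloor n/2\rfloor$ steps. We assume that the Hessian is Lipschitz, that it has simple positive eigenvalues at the minimizer, and that the starting point lies in a set of density one there. The parameters are computed from Hessians. A variant using only gradients and a stored secant matrix also exceeds the classical order.

Conversely, consider any deterministic monotone two-term method that never evaluates the function much closer to the solution than its current iterate. Its worst-case R-order on strongly convex functions with Lipschitz Hessian is at most $2^{1/\lfloor n/2\rfloor}$. For simple eigenvalues we prove this bound when the directions stay nondegenerate, as ours do, and the bound $2^{1/\lfloor (n+1)/3\rfloor}$ without that restriction.

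*Keywords:* unconstrained optimization, conjugate gradient method, Newton direction, strong Wolfe conditions, order of convergence

*Classification:* 65K05, 90C30, 65Y20

## 1. INTRODUCTION

Conjugate gradient methods build each search direction from two vectors only. For the problem

$$\min\{f(x):x\in\mathbb R^n\},\qquad n\ge2, \tag{1}$$

they generate

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{3}$$

where $g_k=\nabla f(x_k)$. Two of the many formulas for $\beta_k$ are those of Hestenes and Stiefel [11] and of Rivaie et al. [18]:

$$\beta_k^{HS}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{d_k^T(g_{k+1}-g_k)},\qquad \beta_k^{RMIL}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|d_k\|^2}.$$

Hemici, Khelladi and Benterki [10] take a convex combination of these two. As in the hybrid method of Andrei [1], the weight is derived from the secant condition and the requirement

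$$-g_{k+1}+\beta_kd_k=-\nabla^2f(x_{k+1})^{-1}g_{k+1}. \tag{4}$$

This is a system of $n$ equations in one unknown, so only one scalar consequence of it is imposed. That leaves two questions. Can (2)–(3) really follow the Newton direction? How fast can it converge when the parameters are chosen as well as possible?

We say that the R-order is *at least* $\gamma>1$ if $\|x_k-x^*\|\le C\exp(-c\gamma^k)$, and *at most* $\gamma$ if $\|x_k-x^*\|\ge\exp(-C\gamma^k)$, for positive constants $c,C$.

Without restarts, the classical methods may converge only linearly, as shown by Crowder and Wolfe [5] and Powell [17]. With exact line search and a restart every $n$ steps, Cohen [4] proved $n$-step quadratic convergence, which gives R-order at least $2^{1/n}$. See also McCormick and Ritter [13], Baptist and Stoer [2] for inexact searches, and the survey [15]. To our knowledge, $2^{1/n}$ is the best order previously guaranteed for conjugate gradient methods on general smooth functions in arbitrary dimension. Gu [9] obtains R-orders above one for gradient methods with Ritz step sizes. The analyses in [6, 12] concern global linear or sublinear rates.

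Put $m=\lfloor n/2\rfloor$. We prove two results.

- **The classical cycle can be halved** (Theorem 2.3). Suppose that the Hessian is Lipschitz and has simple positive eigenvalues at $x^*$. From nearby starting points in a set of density one at $x^*$, a method of the form (2)–(3) with strong Wolfe steps has R-order at least $2^{1/m}$. Its steps are asymptotically Newton steps. It uses one Hessian per $m$ iterations. With gradients only, the order is at least $\psi^{1/m}>2.147^{1/n}$, where $\psi=1.4655\ldots$ solves $\psi^3=\psi^2+1$.
- **The order cannot be much higher** (Theorem 3.2). For deterministic monotone methods satisfying a locality condition met by the usual line searches, the worst-case order is at most $2^{1/m}$, even if all derivatives are available. The example has repeated eigenvalues. For simple eigenvalues the bound is $2^{1/m}$ if the directions stay nondegenerate, and $2^{1/\lfloor(n+1)/3\rfloor}$ in general.

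Section 2 describes and analyses the method. Section 3 proves the limits on the order, and Section 4 concludes.

## 2. THE NEW METHOD AND THE CORRESPONDING ALGORITHM

We seek steps that satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{5}$$

where $0<\rho<\sigma<\frac12$ are arbitrary and fixed.

A block of $m$ iterations has $2m$ parameters, and the length of the preceding step is one more. Since $2m+1\ge n$, there are enough parameters to prescribe the next error. We will not prescribe zero, because the direction of the remaining error would then be decided by unknown nonquadratic terms. We prescribe instead a slightly larger error, in a direction that the next block can remove by Wolfe steps.

On a quadratic model with matrix $H$, the errors $u_i$ and the steps $v_i$ of a block satisfy

$$u_1=w+bp,\quad v_0=p,\qquad v_i=-a_iHu_i+c_iv_{i-1},\quad u_{i+1}=u_i+v_i\quad(1\le i\le N). \tag{6}$$

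Here $p$ is a multiple of the previous direction, and $w$ is the error at a trial point on the previous search line. For $N=m$ the parameters are $\pi=(b,a_1,c_1,\dots,a_m,c_m)$. For small $t>0$, define reference parameters $\pi(t)$ by

$$b=c_1=1,\qquad a_1=\dots=a_m=c_2=\dots=c_m=t.$$

We solve (6) backwards, as is customary for rapidly decaying solutions of three-term recurrences [8]. Define polynomials in $\lambda$, depending on $t$, by

$$U_{m+1}=0,\quad V_m=1,\qquad U_i=V_i+tU_{i+1},\quad V_{i-1}=V_i-t\lambda U_i\quad(i=m,\dots,1). \tag{7}$$

For $i\le m$, these polynomials have degree $m-i$ and leading coefficient $(-t)^{m-i}$, and they equal $1+O(t)$ coefficientwise. Put $\Phi_t=1+U_1/V_0$. If $w=-\Phi_t(H)p$ and $\pi=\pi(t)$, substitution in (6) gives

$$u_i=-t^{i-1}U_i(H)y,\quad v_i=t^{i-1}V_i(H)y\quad(1\le i\le m),\qquad u_{m+1}=0, \tag{8}$$

where $y=V_0(H)^{-1}p$.

Cycle $j$ of the algorithm uses $t_j=j^{-2}$ and a matrix $H_j$. It adjusts the parameters so that

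$$u_{N+1}=-T_j\,\Phi_{t_{j+1}}(H_j)\,v_N, \tag{9}$$

where $T_j>0$ is small. This prepares the situation (8) for the next cycle.

### 2.1. Algorithm

**Step 0.** Given $x_0$, set $j=j_0=\lceil\ln\ln(1/\|g_0\|)\rceil$, $z_j=x_0$, $p_j=0$ and $r_j=\|g_0\|$.

**Step 1.** Compute $H_j$ and $h_j$ by one of the two variants below. Set $w_j=H_j^{-1}\nabla f(z_j)$ and $T_j=2^jh_j$.

**Step 2.** Consider (6) with $(H,w,p)=(H_j,w_j,p_j)$.

- If $j=j_0$, take $N=n$ and omit the irrelevant parameters $b,c_1$. The reference parameters are those of the linear conjugate gradient method with matrix $H_j$ and initial error $w_j$.
- If $j>j_0$, take $N=m$. The reference parameters are $\pi(t_j)$.

Choose the solution $\pi$ of (9) nearest to the reference, breaking ties lexicographically.

**Step 3.** Accept $x=z_j+bp_j$ as an iterate; for $j=j_0$ this is $x_0$. Put $s_0=p_j$ and, for $i=1,\dots,N$, compute

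$$s_i=-a_i\nabla f(x)+c_is_{i-1},\qquad x\leftarrow x+s_i.$$

The first $N-1$ new points are iterates. The last one is the trial point $z_{j+1}$.

**Step 4.** Set $p_{j+1}=T_js_N$ and $r_{j+1}=\|p_{j+1}\|$. Increase $j$ by one and return to Step 1.

*Hessian variant.* Take $H_j=\nabla^2f(z_j)$ and $h_j=r_j$.

*Secant variant.* Take $h_j=r_{\max(j-2,j_0)}$. For $j\le j_0+2$, let $H_j$ be the symmetrized forward difference matrix of $\nabla f$ at $x_0$, with increment $\|g_0\|^2$. For larger $j$, use the moves $bp_{j-2},s_1,\dots,s_m$ of cycle $j-2$ and the moves $s_1,\dots,s_m$ of cycle $j-1$. Let the columns of $S$ be these $2m+1$ moves divided by their lengths. Let the columns of $Y$ be the corresponding gradient differences divided by the same lengths. Put $H_j=YS^T(SS^T)^{-1}$. This is a least-squares form of Wolfe's secant matrix [19]. After the first cycle, this variant needs $m+1$ gradients per cycle.

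When all parameters are positive, the algorithm has the form (2)–(3) with $\alpha_k,\beta_k>0$. Indeed, its directions are the vectors $s_i/a_i$. The correction $bp_{j+1}$ is a positive multiple of $s_N$, so it only changes the length of the last step of cycle $j$.

### 2.2. Convergence analysis

We use the following assumptions.

**(i)** $\nabla f(x^*)=0$, and $f$ has a Lipschitz continuous Hessian on a ball centred at $x^*$.

**(ii)** $A=\nabla^2f(x^*)$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$.

Let $v^{(1)},\dots,v^{(n)}$ be the coordinates of $v\ne0$ in an orthonormal eigenbasis of $A$, and set

$$\omega(v)=\min_l|v^{(l)}|/\|v\|.$$

We write $\operatorname{poly}(j)$ for a quantity bounded by a constant times a fixed power of $j$. The following observation will be used twice.

**(V)** Let $\|y\|=1$ and $\omega(y)\ge\delta>0$. Let $P_0,\dots,P_{2m}$ be polynomials with $\deg P_l=l$, bounded coefficients, and leading coefficients whose reciprocals are $\operatorname{poly}(j)$. Then the matrix with columns $P_l(A)y$ has a right inverse of norm $\operatorname{poly}(j)$.

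Indeed, in the eigenbasis this matrix is the product of $\operatorname{diag}(y^{(l)})$, an $n\times(2m+1)$ Vandermonde matrix of rank $n$, and the triangular matrix of coefficients.

**Lemma 2.1.** Fix $\delta>0$ and take $H=A$ in (6). Let $J$ be the Jacobian of $u_{N+1}$ with respect to $\pi$.

(a) Let $N=m$, $\|p\|=1$, $\omega(p)\ge\delta$ and $w=-\Phi_{t_j}(A)p$, with $j$ large. At $\pi(t_j)$, the matrix $J$ has a right inverse of norm $\operatorname{poly}(j)$.

(b) Let $N=n$, $p=0$, $\|w\|=1$ and $\omega(w)\ge\delta$. At the linear conjugate gradient parameters, $J$ has a uniformly bounded right inverse. Moreover, $\|v_n\|$ and $\omega(v_n)$ are bounded away from zero.

*Proof.* Work in one eigencoordinate, with eigenvalue $\lambda$. Let a dot denote differentiation with respect to one parameter, and consider the discrete Wronskian $W_i=\dot u_{i+1}v_i-u_{i+1}\dot v_i$. For $i\ge1$ it also equals $\dot u_iv_i-u_i\dot v_i$. Hence (6) gives

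$$W_0=\dot b\,v_0^2,\qquad W_i=c_iW_{i-1}+\dot a_i\lambda u_i^2-\dot c_iu_iv_{i-1}. \tag{10}$$

If $u_{N+1}=0$, then $W_N=\dot u_{N+1}v_N$.

(a) Put $t=t_j$. By (8) and (10), the columns of $J$ corresponding to $b$, $a_i$ and $c_i$ are

$$V_0^2(A)y,\qquad t^{i-1}(\lambda U_i^2)(A)y,\qquad t^{\max(i-2,0)}(U_iV_{i-1})(A)y.$$

By (7), $U_iV_{i-1}+t\lambda U_i^2=U_iV_i$. Column operations with coefficients $\operatorname{poly}(j)$ therefore produce the polynomials $V_0^2$, $\lambda U_i^2$ and $U_iV_i$. Their degrees are $2m$, $2(m-i)+1$ and $2(m-i)$, so each degree from $0$ to $2m$ occurs once. Their leading coefficients are powers of $-t$. Since $y=p+O(t)$, observation (V) applies.

(b) All eigencoordinates of $w$ are nonzero. Thus the linear method terminates after exactly $n$ steps, with positive parameters [11]. Put $y=v_n$ and solve (6) backwards:

$$u_i=u_{i+1}-v_i,\qquad v_{i-1}=(v_i+a_iAu_i)/c_i\quad(i\ge2).$$

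This gives $u_i=\bar U_i(A)y$ and $v_i=\bar V_i(A)y$ for $1\le i\le n$, with polynomials of exact degree $n-i$. Since $w=\bar U_1(A)y$, no eigencoordinate of $y$ vanishes.

By (10), the range of $J$ contains $(\lambda\bar U_i^2)(A)y$ and $(\bar U_i\bar V_{i-1})(A)y$ for $2\le i\le n$. It therefore contains $(\bar U_i\bar V_i)(A)y$. All degrees from $0$ to $2n-3\ge n-1$ occur, so $J$ is onto. The uniform bounds follow by continuity on the compact set $\{w:\|w\|=1,\ \omega(w)\ge\delta\}$. □

**Lemma 2.2.** Let $A$ be positive definite and $\nabla f(x^*)=0$. There are $\tau_0,c>0$, depending only on $A,\rho,\sigma$, with the following property. Suppose that $\|\nabla^2f-A\|\le\tau_0$ on the ball of radius $\|x_k-x^*\|$ about $x^*$, and that $\|x_{k+1}-x^*\|\le\tau_0\|x_k-x^*\|$ with $\alpha_k>0$. Then (5) holds and $\alpha_kg_k^Td_k\le-c\|g_k\|^2$.

*Proof.* Put $E=(x_k-x^*)^TA(x_k-x^*)$. Taylor's formula gives

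$$f(x_{k+1})-f(x_k)=-(\tfrac12+O(\tau_0))E,\quad \alpha_kg_k^Td_k=-(1+O(\tau_0))E,\quad \alpha_kg_{k+1}^Td_k=O(\tau_0)E.$$

Since $\rho<\frac12$ and $\sigma>0$, the claims hold for small $\tau_0$. □

**Theorem 2.3.** Assume (i) and (ii), and let $\delta>0$. There is $\bar r>0$, depending only on $A,\delta,\rho,\sigma$ and the radius and Lipschitz constant in (i), such that the following holds whenever

$$0<\|x_0-x^*\|\le\bar r,\qquad\omega(x_0-x^*)\ge\delta.$$

(a) Both variants are well defined. They satisfy (2), (3) and (5) for all $k$, with $\alpha_k>0$, $\beta_k>0$ and $g_k^Td_k\le-c\|g_k\|^2$ for a constant $c>0$.

(b) The convergence is Q-superlinear, and

$$\alpha_kd_k=-\nabla^2f(x_k)^{-1}g_k+o(\|x_k-x^*\|).$$

(c) The R-order is at least $2^{1/m}$ for the Hessian variant, and at least $\psi^{1/m}$ for the secant variant.

The algorithm does not depend on $\delta$. The starting points covered for some $\delta$ therefore form a set of Lebesgue density one at $x^*$.

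*Proof.* Translate so that $x^*=0$. Implied constants are independent of $j$ and $x_0$. Since $j_0\to\infty$ as $\bar r\to0$, any inequality valid for large $j$ may be assumed in every cycle. Note that $r_{j_0}\le\exp(-\exp(j_0-1))$.

We solve (9) by a standard fact.

**(S)** Let $G$ be a $C^1$ map, and let $J$ have a right inverse $J^+$ with $\|J^+\|\le\Lambda$. If $\|G'-J\|\le1/(2\Lambda)$ on the ball of radius $2\Lambda\|G(\pi^0)\|$ about $\pi^0$, then $G$ has a zero in that ball.

Indeed, $q\mapsto q-G(\pi^0+J^+q)$ is a $\frac12$-contraction of the ball $\|q\|\le2\|G(\pi^0)\|$ into itself.

We prove by induction that, for some $\delta'>0$ and all $j>j_0$,

$$\|z_j+\Phi_{t_j}(A)p_j\|\le2^{-j/2}r_j,\qquad\omega(p_j)\ge\delta',\qquad 0<r_j\le\min(r_{j-1},2^{-3j-6}), \tag{11}$$

$$\|H_j-A\|\le2^{j/4}h_j. \tag{12}$$

In both variants, the bounds on the $r_i$ for $i\le j$ give $r_j\le h_j\le2^{-3j}$, and hence $T_j\le2^{-2j}$.

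*1. The first cycle.* Write $j=j_0$ and $r=\|g_0\|$. Then $H_j=A+O(r)$, $w_j=x_0+O(r^2)$ and $T_j=2^jr=o(1)$. Divide (9) by $\|x_0\|$. The result is an $o(1)$ perturbation, in $C^1$ on bounded parameter sets, of the equation $u_{n+1}=0$ in Lemma 2.1(b).

By (S), it has a solution within $o(1)$ of the linear conjugate gradient parameters for $(A,x_0)$. The reference in Step 2 is also within $o(1)$ of these parameters, and therefore so is the selected solution. In particular, the selected parameters are positive and bounded.

The actual points and moves differ from those of the model by $O(r^2)$, and from those of the linear method for $(A,x_0)$ by $o(r)$. Lemma 2.1(b) shows that $\|s_n\|$ is comparable to $r$ and that $\omega(s_n)\ge2\delta'$, with $\delta'=\delta'(A,\delta)>0$. Thus $r_{j+1}$ is comparable to $2^jr^2$, while (9) gives

$$z_{j+1}+\Phi_{t_{j+1}}(A)p_{j+1}=O(r^2).$$

This proves (11) for $j_0+1$, with $\omega(p_{j_0+1})\ge2\delta'$.

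*2. A later cycle.* Assume (11) and (12) up to index $j$, and put $\Delta=2^{j/4}h_jr_j$. For $\|x\|=O(r_j)$, assumption (i) and (12) give

$$\nabla f(x)=H_jx+O(\Delta). \tag{13}$$

In particular, $w_j=z_j+O(\Delta)$. The data $(H_j,w_j/r_j,T_j)$ are therefore within $O(2^{-j/2})$ of $(A,-\Phi_{t_j}(A)p_j/r_j,0)$.

Let $G(\pi)$ be the left side of (9) minus the right side, divided by $r_j$. Let $J$ be the matrix of Lemma 2.1(a) for $p=p_j/r_j$. By (8), for bounded $\pi$,

$$\|G(\pi(t_j))\|=O(2^{-j/2}),\qquad\|G'(\pi)-J\|=O\big(2^{-j/2}+\|\pi-\pi(t_j)\|\big).$$

Apply (S) with $\Lambda=\operatorname{poly}(j)$. A solution exists, and the selected one satisfies $\|\pi-\pi(t_j)\|\le2^{-j/3}$. Its entries are positive and bounded.

By (13), the actual points and moves differ from those of the model by $O(\Delta)$. Let $x^1,\dots,x^m$ be the iterates of this cycle, and put $y_j=V_0(A)^{-1}p_j=p_j+O(t_jr_j)$. Comparison with (8) gives

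$$x^i=-t_j^{i-1}U_i(A)y_j+O(2^{-j/3}r_j),\qquad s_i=t_j^{i-1}V_i(A)y_j+O(2^{-j/3}r_j). \tag{14}$$

Since $V_m=1$ and $p_{j+1}=T_js_m$, it follows that

$$r_{j+1}=(1+o(1))\,2^jh_jt_j^{m-1}r_j,\qquad \frac{p_{j+1}}{r_{j+1}}=\frac{p_j}{r_j}+O(t_j). \tag{15}$$

The first relation gives the bounds on $r_{j+1}$ in (11). Summing the second gives

$$\omega(p_{j+1})\ge2\delta'-O\Big(\sum_{i>j_0}i^{-2}\Big)\ge\delta'.$$

Finally, (9), (12) and (15) give

$$\|z_{j+1}+\Phi_{t_{j+1}}(A)p_{j+1}\|=O(\Delta)\le\operatorname{poly}(j)\,2^{-3j/4}r_{j+1}\le2^{-(j+1)/2}r_{j+1}.$$

Thus (11) holds for $j+1$.

*3. Accuracy of the matrices.* We derive (12) at index $j$ from (11) up to index $j$ and the estimates for the completed cycles. For the Hessian variant, and for the secant variant with $j\le j_0+2$, assumption (i) gives $H_j-A=O(h_j)$ directly.

In the remaining case, write $V_{i,t}$ to show the dependence on $t$, and put $q=p_j/r_j$. By (14), the unit vectors along $y_l$ and $p_{l+1}$ differ by $O(2^{-l/4})$ for $l=j-2,j-1$. Hence, up to scalar factors $1+o(1)$ and errors $O(2^{-j/4})$, the columns of $S$ are

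$$(V_{i,t_{j-2}}V_{0,t_{j-1}})(A)q\quad(0\le i\le m),\qquad V_{i,t_{j-1}}(A)q\quad(1\le i\le m).$$

These polynomials have degrees $2m,\dots,m$ and $m-1,\dots,0$. By (V), and because the errors are exponentially small, $S$ has rank $n$ and $\|S^T(SS^T)^{-1}\|=\operatorname{poly}(j)$.

All the moves involved lie within $O(r_{j-2})$ of the origin, so $Y-AS=O(r_{j-2})$. Consequently $\|H_j-A\|\le\operatorname{poly}(j)\,r_{j-2}$. This gives (12) and completes the induction.

*4. Proof of (a) and (b).* The points $x_0,\dots,x_n$ are within $o(r)$ of the linear conjugate gradient iterates, where $r=\|g_0\|$. In the linear method, each step $s$ from a point with gradient $g$ changes the quadratic by $\frac12g^Ts$ and ends with zero directional derivative. By compactness, $-g^Ts\ge cr^2$. Hence the first $n$ steps satisfy (5) and the sufficient descent condition.

In a later cycle, (14) gives $\|x^i\|=(1+o(1))t_j^{i-1}r_j$. Together with (15), this shows that the ratio of successive errors is $(1+o(1))t_j$ inside the cycle and $(1+o(1))T_j$ at its last step. These ratios are uniformly small and tend to zero. The step sizes are $(1+o(1))t_j\le1$, so Lemma 2.2 proves (a).

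Both $\alpha_kd_k=x_{k+1}-x_k$ and the Newton step equal $-x_k+o(\|x_k\|)$. This proves (b), in agreement with the Dennis–Moré characterization of superlinear convergence [7].

*5. Proof of (c).* By (15), $r_{j+1}\le2^{j+1}h_jr_j$ for $j>j_0$. Put $\eta_j=2^{j+4}r_j\le\frac12$. For $j\ge j_0+2$ we obtain

$$\eta_{j+1}\le\eta_j^2\quad\text{(Hessian variant)},\qquad \eta_{j+1}\le\eta_j\eta_{j-2}\quad\text{(secant variant)}.$$

Thus $\ln(1/\eta_j)$ is at least a positive multiple of $2^j$ in the first case and of $\psi^j$ in the second. Each cycle $j>j_0$ contains $m$ iterates, all of norm $O(r_j)$. This proves (c). □

## 3. LIMITS ON THE ORDER OF CONVERGENCE

We now allow arbitrary rules for $\alpha_k$ and $\beta_k$. Fix a positive definite matrix $A$, possibly with repeated eigenvalues, and a point $x_0\neq0$. Write $\|x\|_A=(x^TAx)^{1/2}$.

For $0<\varepsilon<\lambda_{\min}(A)/2$, let $\mathcal F_\varepsilon$ be the set of functions with a 1-Lipschitz Hessian such that

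$$\|\nabla^2f(x)-A\|\le\varepsilon\ \text{ for all }x,\qquad\nabla^2f(x^*)=A,\qquad\|x^*\|\le\varepsilon\|x_0\|,$$

where $x^*$ is the minimizer. These functions are strongly convex.

A deterministic method started at $x_0$ is called **admissible** if there are such an $\varepsilon$ and a $\tau\in(0,1]$ for which the following conditions hold for every $f\in\mathcal F_\varepsilon$.

**(M)** The method generates (2)–(3) with real $\alpha_k,\beta_k$, and $f(x_{k+1})\le f(x_k)$.

**(L)** If $\tilde f\in\mathcal F_\varepsilon$ agrees with $f$ on $\{x:\|x-x^*\|_A\ge\tau\|x_k-x^*\|_A\}$, then the method produces the same $x_0,d_0,\dots,x_k,d_k$ for $\tilde f$ as for $f$.

Restarts, unlimited memory and derivatives of every available order are permitted. Condition (L) only excludes information from points much closer to the solution than the current iterate.

Consider a method that uses derivatives only at its iterates and trial points. Whenever it is well defined, it is admissible with any of the following line searches.

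- An exact line search, or a search that returns its best point. Every point inspected so far has value at least $f(x_k)$, and strong convexity gives (L).
- A search along a descent direction that accepts the first trial point satisfying (5), or the weak Wolfe conditions. Take $\varepsilon\le\tau_0$. By Lemma 2.2, a point rejected at iteration $i$ is at distance at least $\tau_0\|x_i-x^*\|$ from $x^*$.

This includes the hybrid method of [10] with such a line search.

**Lemma 3.1.** Let $N\ge1$ and $d\in\mathbb R^n$, and assume one of the following.

(a) $A$ has $N$ distinct eigenvalues of multiplicity at least two.

(b) $A$ has simple eigenvalues and $n\ge3N-1$.

(c) $A$ has simple eigenvalues, $n\ge2N$ and $\omega(d)\ge\delta>0$.

There is $c>0$, depending only on $A$, $N$ and, in case (c), $\delta$, with the following property. For all $e\in\mathbb R^n$ and $r>0$ there is $\xi$ with $\|\xi\|\le r$ such that

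$$\|P(A)(e-\xi)+Q(A)d\|\ge cr \tag{16}$$

for all polynomials $P,Q$ of degree less than $N$ with $P(0)=1$.

*Proof.* Let $\mathcal P$ be the space of polynomials of degree less than $N$, with the Euclidean norm of the coefficients. By equivalence of norms, there is $c_1>0$ such that each $P\in\mathcal P$ satisfies $|P(\lambda)|<c_1\|P\|$ at no more than $N-1$ distinct eigenvalues. Also, $P(0)=1$ implies $\|P\|\ge1$.

In case (a), choose a unit vector $w_i\perp d$ in each of the $N$ eigenspaces. Take $\xi=rN^{-1/2}\sum_i\pm w_i$, with signs such that $|w_i^T(e-\xi)|\ge rN^{-1/2}$. The component along $w_i$ of the vector in (16) is $P(\lambda_i)w_i^T(e-\xi)$. For at least one $i$, its modulus is at least $c_1rN^{-1/2}$.

In cases (b) and (c), let $Z=\{Q(A)d:Q\in\mathcal P\}^\perp$, so that $\dim Z\ge n-N$. We first prove the following claim.

*For every unit $P\in\mathcal P$ and every family of at most $N-1$ vectors, there is a unit $w\in Z$, orthogonal to that family, with $\|P(A)w\|\ge c_0$. Here $c_0>0$ has the same dependence as $c$.*

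Let $I=\{i:|P(\lambda_i)|<c_1\}$, so that $|I|\le N-1$. In case (b), we can also impose $w^{(i)}=0$ for $i\in I$, because $n-N-2(N-1)\ge1$. Then $\|P(A)w\|\ge c_1$.

In case (c), take any unit $w\in Z$ orthogonal to the family. For $i\in I$, let $Q$ be the Lagrange polynomial equal to one at $\lambda_i$ and to zero at the other eigenvalues indexed by $I$. The equation $w^TQ(A)d=0$ yields

$$|w^{(i)}|\le C\delta^{-1}\max_{l\notin I}|w^{(l)}|.$$

Some coordinate of $w$ outside $I$ is therefore bounded away from zero. This proves the claim.

Define the linear map $L_u:\mathcal P\to Z$ by $L_uP=\operatorname{proj}_Z P(A)u$. We raise its singular values one at a time. Suppose that $0\le l<N$, that $\|u-e\|\le lr/N$, and that the $l$ largest singular values of $L_u$ are at least $b_lr$. For $l=0$ take $u=e$ and $b_0=1$.

Let $P_1,\dots,P_l$ and $w_1,\dots,w_l$ be the corresponding right and left singular vectors. Choose a unit $P$ orthogonal to the $P_i$. Choose $w$ from the claim, orthogonal to the $w_i$, with its sign fixed so that $w^TL_uP\ge0$. The compression of $L_u$ to these two orthonormal families is diagonal. Its first $l$ entries are at least $b_lr$, and its last entry is nonnegative.

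Replace $u$ by $u+\eta rP(A)w/\|P(A)w\|$, where $0<\eta\le1/N$. The compression changes by at most $C\eta r$ in norm, and its last diagonal entry increases by at least $c_0\eta r$. For $v=(v',v'')\in\mathbb R^l\times\mathbb R$, the new compression $B$ satisfies

$$v^TBv\ge r\big[(b_l-C\eta)\|v'\|^2+c_0\eta|v''|^2-2C\eta\|v'\||v''|\big]\ge\tfrac12c_0\eta r\|v\|^2,$$

provided that $\eta$ is small enough in terms of $b_l,c_0,C$. Thus the $l+1$ largest singular values are at least $b_{l+1}r$, with $b_{l+1}=c_0\eta/2$.

After $N$ steps, $\|L_uP\|\ge b_Nr\|P\|$ for all $P\in\mathcal P$. Taking $\xi=e-u$ proves (16). □

**Theorem 3.2.** Consider an admissible method in one of the following cases.

(a) $A$ has $N\ge1$ distinct eigenvalues of multiplicity at least two. In every dimension, such an $A$ exists with $N=m$.

(b) $A$ has simple eigenvalues and $N=\lfloor(n+1)/3\rfloor$.

(c) $A$ has simple eigenvalues and $N=m$. In addition, the directions stay nondegenerate: there are $k_0$ and $\delta>0$ such that, for every $f\in\mathcal F_\varepsilon$, one has $x_{k_0}\ne x^*$ and $\omega(d_k)\ge\delta$ for all $k\ge k_0$.

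Then there are $f\in\mathcal F_\varepsilon$ and $C>0$ such that

$$\|x_k-x^*\|\ge\exp(-C\,2^{k/N})\qquad\text{for all }k.$$

*Proof.* We modify the function in regions that the method has not inspected, following the resisting-oracle technique of [3, 14]. In cases (a) and (b), put $k_0=0$.

We construct indices $k_i$, functions $f_i\in\mathcal F_\varepsilon$ with minimizers $x_i^*$, and ellipsoids $E_i=\{x:\|x-x_i^*\|_A\le R_i\}$ such that

$$f_i(x)=\tfrac12\|x-x_i^*\|_A^2+\text{const}\ \text{ on }E_i,\qquad 0<R_i\le\tau\|x_{k_i}-x_i^*\|_A. \tag{17}$$

Here $x_{k_i}$ is generated on $f_i$. All later modifications will be supported in the interior of $E_i$. By (L), they preserve the run up to and including $x_{k_i}$ and $d_{k_i}$.

Start with $f_0(x)=\frac12\|x\|_A^2$. Choose $R_0\le1$ so small that (17) holds and $E_0\subset\{\|x\|\le\varepsilon\|x_0\|\}$. Fix a smooth function $\chi$, supported in $\{\|x\|_A<1\}$ and equal to one on $\{\|x\|_A\le\frac12\}$. Fix also a small $\nu>0$.

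*1. Moving the minimizer.* Put $k=k_i$. Apply Lemma 3.1 with $e=x_k-x_i^*$, $d=d_k$ and $r=\nu R_i^2$. With the resulting $\xi$, set

$$f_{i+1}(x)=f_i(x)-\chi\Big(\frac{x-x_i^*}{R_i}\Big)\,\xi^TA(x-x_i^*),\qquad x_{i+1}^*=x_i^*+\xi.$$

The second and third derivatives of the added term are $O(\nu R_i)$ and $O(\nu)$, respectively. They vanish outside the shell $R_i/2\le\|x-x_i^*\|_A\le R_i$.

For small $\nu$ we have $\|\xi\|_A<R_i/4$. The ellipsoid

$$B_i=\{x:\|x-x_{i+1}^*\|_A\le R_i/4\}$$

then lies in $\{\|x-x_i^*\|_A<R_i/2\}$. We will take $E_{i+1}\subset B_i$, so the shells are disjoint. One small value of $\nu$ therefore ensures that every $f_{i+1}$ belongs to $\mathcal F_\varepsilon$.

On $B_i$, the function $f_{i+1}$ equals $\frac12\|x-x_{i+1}^*\|_A^2$ plus a constant. It increases strictly along rays from its minimizer, so $B_i$ is one of its sublevel sets.

*2. The next index.* Run the method on $f_{i+1}$.

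If $x_{k+1}\notin B_i$, put $k_{i+1}=k+1$ and $R_{i+1}=\tau R_i/4$. Then (17) holds for $i+1$.

If $x_{k+1}\in B_i$, condition (M) keeps all later iterates in $B_i$, where the gradient is $A(x-x_{i+1}^*)$. Induction in (2)–(3) gives

$$x_{k+N}-x_{i+1}^*=P(A)(e-\xi)+Q(A)d_k,\qquad \deg P,\deg Q<N,\quad P(0)=1.$$

By (16), the $A$-norm of this vector is at least $c'R_i^2$, for a constant $0<c'\le\frac14$. Put $k_{i+1}=k+N$ and $R_{i+1}=\tau c'R_i^2$. Again (17) holds for $i+1$.

*3. The limit function.* Since $R_{i+1}\le R_i/4$, the modifications are summable in $C^2$. The limit $f$ belongs to $\mathcal F_\varepsilon$, and its minimizer $x^*=\lim x_i^*$ lies in every $B_i$. The function $f$ agrees with $f_i$ outside the interior of $E_i$. By (L) and (17), the run on $f$ satisfies

$$\|x_{k_i}-x^*\|_A\ge R_i/2. \tag{18}$$

Let $\ell_i=\ln(1/R_i)\ge0$. For some constant $C_1>0$, a stage of length one gives $\ell_{i+1}\le\ell_i+C_1$ in the first alternative above. A stage of length $N$ gives $\ell_{i+1}\le2\ell_i+C_1$ in the second. With $C_2=C_1/(2^{1/N}-1)$, both alternatives imply

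$$\ell_{i+1}+C_2\le2^{(k_{i+1}-k_i)/N}(\ell_i+C_2).$$

Hence $\ell_i=O(2^{k_i/N})$.

For any $k$, choose $k_i$ with $k\le k_i\le k+N+k_0$. Condition (M) and strong convexity give $\|x_k-x^*\|\ge c\|x_{k_i}-x^*\|_A$. The theorem now follows from (18). □

### 3.1. Commentaries

*Optimality.* Suppose that $A$ has simple eigenvalues, $\omega(x_0)>0$, and $\|x_0\|$ and $\varepsilon$ are small. Then Theorem 2.3 applies uniformly on $\mathcal F_\varepsilon$. By (11) and (14), the trial points of our algorithm are farther from $x^*$ than the iterates that follow them, and its directions stay nondegenerate for $k\ge n$. The algorithm is therefore admissible and falls under case (c). In that class of methods, the optimal worst-case R-order is exactly $2^{1/m}$.

For simple eigenvalues and unrestricted admissible methods, we have shown only that the optimal order lies between $2^{1/m}$ and $2^{1/\lfloor(n+1)/3\rfloor}$.

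*The Newton direction.* By Theorem 2.3(b), the requirement (4) can be met asymptotically, up to a positive factor. Theorem 3.2(a) limits the accuracy. For $\gamma>2^{1/m}$, no admissible method reproduces the Newton step with error $O(\|x_k-x^*\|^\gamma)$ on all strongly convex functions with Lipschitz Hessian.

Thus the attainable order is $1+O(1/n)$, even with exact Hessians. By comparison, the sequential secant method, with iterates in general position, has order at least the root of $\gamma^{n+1}=\gamma^n+1$ that exceeds one [16, Chapter 11]. This root is $1+(1+o(1))(\ln n)/n$.

*Repeated eigenvalues.* Assumption (ii) holds at any nondegenerate minimizer after almost every fixed diagonal rescaling $D$ of the variables. Indeed, the discriminant of the characteristic polynomial of $DAD$ is a polynomial in the entries of $D$. It is not identically zero, since for $D=\operatorname{diag}(t,t^2,\dots,t^n)$ and small $t$ the eigenvalues are within constant factors of $t^2,t^4,\dots,t^{2n}$.

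*Cost.* Both variants store an $n\times n$ matrix and solve a nonlinear system in each cycle. The radius $\bar r$ may be very small, and $\beta_k$ is not restricted to the interval between $\beta_k^{RMIL}$ and $\beta_k^{HS}$. The results concern the speed allowed by the recurrence (2)–(3). We make no claim of practical efficiency and report no numerical experiments.

## 4. CONCLUSION

The $n$ steps needed to minimize a generic quadratic do not determine the asymptotic speed of the conjugate gradient recurrence. Near a minimizer with a Lipschitz Hessian and simple positive eigenvalues, and from starting points in a set of density one, strong Wolfe steps give R-quadratic convergence every $\lfloor n/2\rfloor$ iterations. Gradients alone suffice to exceed the classical order $2^{1/n}$. The order $2^{1/\lfloor n/2\rfloor}$ is optimal among admissible methods with nondegenerate directions, and no admissible method exceeds it on all strongly convex functions with Lipschitz Hessian.

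It remains open whether degenerate directions can help when the eigenvalues are simple, and whether the order $2^{1/n}$ can be exceeded with $O(n)$ storage.
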